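\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Row}{Row}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cost}{cost}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\sP}{{\cal P}}
\newcommand{\veps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\ga}{\gamma}
\newcommand{\problem}[4]{\par\medskip\noindent\textbf{#1}\\[2pt]
\textsc{Input:} #2\\[1pt]\textsc{#3:} #4\par\medskip}

\begin{document}

\title{On the Hardness of Optimal Quantum Decoding with Few Checks or a Small Trellis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An optimal decoder of a stabilizer code must find a most likely coset of errors. We show that over the depolarizing channel this problem stays hard, in the worst case, on codes for which a most likely error and the probability of any given coset are both computable in polynomial time. For codes with $m$ checks, those two tasks take time $2^{O(m)}$, up to polynomial factors. At every fixed rational noise rate $0<\veps<3/4$, exact optimal decoding takes time $2^{O(m^2)}$, and under the Exponential Time Hypothesis the exponent cannot be lowered to $o(m^2)$. If $\veps$ is part of the input and may approach $3/4$, optimal decoding is NP-hard with only $O(\log n)$ checks on $n$ qubits. On codes with a trellis of polynomial size, for every fixed $0<\veps<3/4$ and $\nu>0$, it is NP-hard to find a coset whose probability is within a factor $2^{n^{1-\nu}}$ of the largest. Finally, we construct a single quantum convolutional code whose exact optimal decoding is NP-hard at every fixed $0<\veps<3/4$, with the syndrome as the only input.
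\end{abstract}

\maketitle

\section{Introduction}

Maximum likelihood decoding of classical linear codes is NP-hard, by the theorem of Berlekamp, McEliece and van Tilborg \cite{BMT78}. This hardness has two well-known limits. A code with $m$ parity checks can be decoded with a table or a trellis of $2^m$ states \cite{Wolf78}, so codes with logarithmically many checks are easy. A fixed convolutional code can be decoded in linear time by the Viterbi algorithm.

For stabilizer codes there are two problems to consider. Quantum maximum likelihood decoding (QMLD) asks for a most likely error. Quantum minimum-error-probability decoding (QMEPD), which is the optimal rule, asks for a most likely coset of the stabilizer group. After the work of Hsieh and Le Gall \cite{HG11} and of Fujita \cite{Fujita12}, Kuo and Lu \cite{KL13} proved both problems NP-hard over the depolarizing channel, even for check matrices of the form $[H_X|O]$. They reduced QMLD to QMEPD on the same code: a coset has $2^m$ elements, so at a noise rate of order $2^{-m}$ a most likely coset contains a most likely error. Iyer and Poulin \cite{IP15} then proved optimal decoding \#P-hard over general memoryless Pauli channels, and Fischer and Miyake \cite{FM24} did so for the surface code with qubit-dependent noise.

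These results rest on one of two difficulties. Either it is hard to find a light error \cite{HG11,KL13}, or there are only a few cosets and it is hard to compare their probabilities \cite{IP15,FM24}. Both difficulties disappear when the code has few checks or a small trellis \cite{OT06}. One may therefore expect the hardness of QMEPD to have the same two limits as in the classical case. Indeed, Pelchat and Poulin \cite{PP13} presented a linear-time algorithm as an exact optimal decoder for quantum convolutional codes. For general codes, the trellis decoder of Stylianou \textit{et al.}~\cite{SSDB24} has one terminal state for each coset, and so is exponential in the number of logical qubits.

In this paper we show that QMEPD obeys neither limit. The search among the cosets is a third and separate source of hardness. We first determine the dependence on the number $m$ of checks. At a fixed rational noise rate $0<\veps<3/4$ the time needed is $2^{\Theta(m^2)}$, and if $\veps$ is part of the input it is $2^{2^{\Theta(m)}}$. Here polynomial factors are omitted, and the lower bounds assume the Exponential Time Hypothesis (ETH). The second bound comes from an NP-hardness result for $n$ qubits, at most $3\log_2n+1$ checks, and $\veps=3/4-\Theta(n^{-4})$. We then turn to trellises, at an arbitrary fixed $0<\veps<3/4$. With a trellis of polynomial size, QMEPD is NP-hard to approximate within $2^{n^{1-\nu}}$ for every fixed $\nu>0$. Exact QMEPD is NP-hard even for one explicit convolutional code. Unless P${}={}$NP, the exactness asserted in \cite{PP13} therefore cannot hold for all convolutional codes. To our knowledge, no lower bound was previously known in any of these regimes.

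The closest results that we know concern maximization of marginal probabilities in Bayesian networks. Park and Darwiche \cite{PD04} proved this problem hard to approximate on polytrees, and de Campos \cite{deC10} proved it NP-hard when both the treewidth and the alphabets are bounded. We borrow from them the amplification of a gap by independent copies, and the encoding of a partition problem in competing products. Their reductions are free to choose the probability tables and the variables to be summed. In QMEPD every qubit has the same noise, and one self-orthogonal matrix determines both the summation and the constraints, so different constructions are required.

Section~\ref{Prelim} fixes the notation. Section~\ref{Few} treats codes with few checks, and Section~\ref{Trellis} treats small trellises and convolutional codes. Section~\ref{Concl} concludes and discusses the scope of the results.

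\section{Stabilizer Codes and Coset Probabilities}\label{Prelim}

In this section we recall the binary description of stabilizer codes \cite{CRSS98}, state the decoding problems in the form used in \cite{KL13}, and record two standard facts.

Up to a phase, a Pauli operator on $n$ qubits is a vector $(x|z)\in\ZZ_2^{2n}$. Its \textit{generalized weight} is $gw(x|z)=|x\vee z|$, where $|\cdot|$ is the Hamming weight and $\vee$ is the bitwise OR. Let $\La$ be the matrix with $(x|z)\La=(z|x)$. A stabilizer code with $m$ checks is given by a \textit{check matrix}, that is, an $m\times 2n$ binary matrix $H$ of full row rank with $H\La H^T=O$. The \textit{syndrome} of $v$ is $v\La H^T$. Two errors act identically on the code if and only if they lie in the same coset of $\Row(H)$.

The depolarizing channel applies each of $X,Y,Z$ with probability $\veps/3$, independently on each qubit. We always assume $0<\veps<3/4$ and put
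\[
\la=\frac{\veps/3}{1-\veps},\qquad \beta=\frac{1-\la}{1+\la}=\frac{3-4\veps}{3-2\veps}.
\]
Both numbers lie in $(0,1)$. The coset of $v$ has probability $(1-\veps)^nA(v)$, where
\[
A(v)=\sum_{u\in v+\Row(H)}\la^{gw(u)} .
\]

\problem{Quantum Maximum Likelihood Decoding (QMLD)}
{A check matrix $H$ and a vector $s\in\ZZ_2^m$.}
{Output}{A vector $v$ of syndrome $s$ with the least $gw(v)$.}

\problem{Quantum Minimum-Error-Probability Decoding (QMEPD)}
{A check matrix $H$, a vector $s\in\ZZ_2^m$, and a rational $\veps$.}
{Output}{A vector $v$ of syndrome $s$ with the greatest $A(v)$.}

We write $A^*$ for this greatest value. To \textit{approximate QMEPD within a factor} $F$ is to output a $v$ of syndrome $s$ with $A(v)\ge A^*/F$. When $\veps$ is said to be \textit{fixed}, it is not part of the input. Our lower bounds for fixed $\veps$ also hold for irrational values, since the reductions depend on $\veps$ only through a few integer constants. We write $\poly$ for a polynomial in the input length.

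Call a row of $H$ \textit{active} at qubit $j$ if it acts on some qubit $\le j$ and on some qubit $\ge j$. The \textit{width} $w$ of $H$ is the largest number of rows active at one qubit. Thus $w\le m$, and the code has a trellis with at most $2^w$ states at each position \cite{OT06}.

\begin{proposition}[see \cite{Wolf78,OT06}]\label{easy}
QMLD can be solved, and $A(v)$ can be evaluated for any given $v$ and rational $\veps$, in time $2^{O(w)}\poly$.
\end{proposition}
\begin{proof}
Scan the qubits in order. For QMLD, store a lightest prefix for each value of the partial syndrome on the active rows. When a row ends, discard the entries that disagree with $s$. For $A(v)$, write $u$ as $v$ plus a combination of the rows. For each choice of coefficients of the active rows, store the sum of $\la^{gw(\text{prefix of }u)}$ over the coefficients of the rows that have ended.
\end{proof}

For $f:\ZZ_2^n\to\mathbb R$, let $\hat f(b)=\sum_yf(y)(-1)^{b\cdot y}$. For a linear code $D\subseteq\ZZ_2^n$, the Poisson summation formula \cite{MS77} reads
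\begin{equation}\label{poisson}
\sum_{h\in D}f(x+h)=\frac1{|D^\perp|}\sum_{b\in D^\perp}(-1)^{b\cdot x}\hat f(b).
\end{equation}
A check matrix is of \textit{CSS type} if it consists of $X$-rows $[H_X|O]$ and $Z$-rows $[O|H_Z]$. The $X$-rows constrain only $z$, and the $Z$-rows only $x$.

\begin{lemma}\label{pure}
If $H$ is of CSS type, then $A(x|z)\le A(x|0)$ and $A(x|z)\le A(0|z)$.
\end{lemma}
\begin{proof}
We have $A(x|z)=\sum_{h\in\Row(H_X)}\sum_{g\in\Row(H_Z)}\la^{|(x+h)\vee(z+g)|}$. For fixed $c$, the function $y\mapsto\la^{|c\vee y|}$ is a product of one-bit functions, each with transform $(1+\la,1-\la)$ or $(2\la,0)$. Its transform is therefore nonnegative. By \eqref{poisson}, each inner sum is largest at $z=0$. The other inequality is symmetric.
\end{proof}

In particular, if $s$ vanishes on the $X$-rows and $(x|z)$ solves QMEPD, then so does $(x|0)$. If $H=[H_X|O]$ and $(x|z)$ solves QMEPD, then so does $(0|z)$.

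\section{Decoding with Few Checks}\label{Few}

In this section we measure the complexity in terms of $m$. By Proposition~\ref{easy}, QMLD takes time $2^{O(m)}\poly$. For QMEPD there are $4^{n-m}$ cosets to choose from, so even an upper bound requires an argument. We give three upper bounds and then the lower bounds.

\begin{theorem}\label{upper}
QMEPD can be solved in time
(a) $2^{O(m^2/(1-\la))}\poly$, which is $2^{O(m^2)}\poly$ for fixed rational $\veps$;
(b) $2^{O(m^2)}\poly$, uniformly in $\veps$, if $H=[H_X|O]$;
(c) $2^{O(4^m)}\poly$, uniformly in $\veps$, for every $H$.
\end{theorem}
\begin{proof}
The \textit{type} of a qubit is its pair of columns in $H$. There are at most $4^m$ types. Permuting the entries of $v$ within a type changes neither its syndrome nor $A(v)$. Up to such permutations there are at most $(3\cdot4^m+1)^t$ vectors of generalized weight at most $t$, and each can be examined in time $2^m\poly$.

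(a) Since $H$ has rank $m$, some vector of generalized weight at most $m$ has syndrome $s$. Let $v$ be a lightest vector in an optimal coset. As in \cite{KL13}, we have $\la^m\le A(v)\le2^m\la^{gw(v)}$. Since $\ln(1/\la)\ge1-\la$, this gives $gw(v)\le2m/(1-\la)$.

(b) Some $(0|z)$ is optimal, and $A(0|z)=\sum_{h\in\Row(H_X)}\la^{|h\vee z|}$. Removing from $z$ a set of positions whose columns sum to zero preserves the syndrome and does not decrease $A$. So some optimal vector has weight at most $m$.

(c) Among the optimal vectors, choose $v$ to maximize the sum, over all types and all $P\in\{I,X,Y,Z\}$, of the squared number of qubits of that type that carry $P$. Suppose that four qubits of one type carry $P,P,Q,Q$ with $P\ne Q$. Let $v'$ and $v''$ be obtained by putting $P$, respectively $Q$, on all four. Both have syndrome $s$. For each $h\in\Row(H)$, the number $gw(v+h)$ is the mean of $gw(v'+h)$ and $gw(v''+h)$. By convexity $2A(v)\le A(v')+A(v'')$, so $v'$ and $v''$ are both optimal. One of them has a larger sum of squares, a contradiction. Hence in each type at most one Pauli matrix occurs more than once. This leaves at most $4\cdot2^3$ possibilities per type and $32^{4^m}$ in all.
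\end{proof}

\subsection{Fixed noise rate}

ETH asserts that for some $c>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{cN})$. It implies that 3-colorability of graphs on $N$ vertices cannot be decided in time $2^{o(N)}$ \cite{IPZ01}. We will encode a graph on $q^2$ vertices with $O(q)$ checks. The candidate colorings become errors of the same minimum weight, and the stabilizer is designed so that degeneracy breaks the tie in favor of the proper colorings.

\begin{theorem}\label{quadratic}
Fix any $\veps\in(0,3/4)$. Under ETH, QMEPD cannot be solved in time $2^{o(m^2)}\poly$, even if $H=[H_X|O]$.
\end{theorem}
\begin{proof}
Add isolated vertices to a given graph until it has $q^2$ vertices with $q\ge2$. As in the usual reduction to the clique problem \cite{Cygan15}, split the vertices into $q$ groups of size $q$. Let $\Gamma_i$ be the set of proper 3-colorings of the $i$th group, and let $\Gamma$ be the disjoint union of these sets. Let $\sP$ be the set of pairs $\{a,b\}\subseteq\Gamma$, from different groups, that together form a proper partial coloring. For $J\subseteq\Gamma$ with at most one element in each $\Gamma_i$, let $p(J)$ be the number of pairs of $\sP$ contained in $J$. The graph is 3-colorable if and only if $p(J)=\binom q2$ for some such $J$.

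Since $|\Gamma|\le q3^q<2^{3q}$, we may regard $\Gamma$ as a subset of the field with $2^{3q}$ elements. For $a\ne b$, the values $a+b$ and $a^3+b^3=(a+b)^3+ab(a+b)$ determine $ab$, and hence $\{a,b\}$. This is the familiar property of double-error-correcting BCH codes \cite{MS77}. In the space $U=\ZZ_2\times\ZZ_2^q\times\ZZ_2^{3q}\times\ZZ_2^{3q}$, put
\[
\tau=(1,0,0,0),\qquad c_a=(0,e_i,a,a^3)\quad(a\in\Gamma_i),
\]
where $e_i$ is the $i$th unit vector. For $u\in U$, define the integer
\[
\pi(u)=|\sP|+1+\sum_{\{a,b\}\in\sP}(-1)^{u\cdot(c_a+c_b)}\in[1,2^{6q}].
\]
Let $V=U\times\ZZ_2^{6q}\times\ZZ_2$, which has dimension $r=13q+2$. Embed $U$ in $V$ by appending zeros, and let $\iota$ be the last unit vector of $V$. Let $T\subseteq V$ consist of the vectors $(u,j,1)$ with $u\in U$ and $j$ among the first $\pi(u)$ elements of $\ZZ_2^{6q}$.

Set $m=q+r$. Choose an integer $R=O(q)$ such that
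\begin{equation}\label{R}
2^m\la^{R-q-1}<\beta^2,
\end{equation}
and put $W=|\Gamma|+2^{r-2}R(|T|-1)$, so that $W\ge R$. The columns of $H_X$ are the following vectors of $\ZZ_2^q\times V$:
\begin{itemize}
\item[(i)] $(e_i,c_a)$ and $(0,c_a+\iota)$, for each $i$ and each $a\in\Gamma_i$;
\item[(ii)] $W+R$ copies of $(e_i,0)$, for each $i$;
\item[(iii)] $R$ copies of $(0,y)$, for each pair $(t',y)\in T\times V$ with $t'\cdot y=0$.
\end{itemize}
The syndrome is $s=(e_1+\dots+e_q,\tau)$. The instance is built in time $2^{O(q)}$.

We first find the weight of the word $(f,t)H_X$ for $(f,t)\neq0$. If $f\ne0$, the columns (ii) contribute at least $W+R$. Let $f=0$ and $t\ne0$. The hyperplane orthogonal to $t'$ contains $2^{r-2}$ vectors $y$ with $t\cdot y=1$ if $t\ne t'$, and none if $t=t'$. So for $t\notin T$ the columns (iii) contribute $2^{r-2}R|T|\ge W+R$. For $t\in T$ they contribute $W-|\Gamma|$, and each pair in (i) contributes exactly one because $t\cdot\iota=1$. Thus the words indexed by $\{0\}\times T$ have weight exactly $W$, and all other nonzero indices give weight at least $W+R$. In particular, $H_X$ has full row rank.

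Next let $(0|z)$ have syndrome $s$. For each $i$, the vector $z$ selects a column with first part $e_i$. It also selects a column with first part $0$, since no other column has a nonzero $\tau$-coordinate. So $|z|\ge q+1$. If $|z|=q+1$, the selected columns are $(e_i,c_a)$ for the elements $a$ of a set $J$ as above, $(e_i,0)$ for the groups that $J$ misses, and $(0,y_J)$, where $y_J=\tau+\sum_{a\in J}c_a$. Every $J$ arises in this way, since $y_J$ is orthogonal to the vectors $(0,j,1)\in T$. If $|z|\ge q+2$, then \eqref{R} and $\beta^2<1-\la$ give
\[
A(0|z)\le\la^{q+2}+2^m\la^W<\la^{q+1}\le A^* .
\]
Hence every optimal $(0|z)$ has weight $q+1$.

For $z$ of weight $q+1$ with associated set $J$, the weights found above give
\begin{equation}\label{tie}
A(0|z)=\la^{q+1}+\la^{W+q+1}\big(\Phi(J)+E\big),\qquad 0\le E<\beta^2,
\end{equation}
where
\[
\Phi(J)=\sum_{u\in U}\pi(u)\,\la^{-u\cdot y_J}\prod_{a\in J}\la^{-u\cdot c_a}
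\]
and each inner product is read as the integer $0$ or $1$. For a bit $y$ we have $\la^{-y}=(1-\beta(-1)^y)/(1-\beta)$. Substitute this and expand. A subset of $\{y_J\}\cup\{c_a:a\in J\}$ survives the summation over $u$ only if its sum is $0$ or is $c_a+c_b$ for some $\{a,b\}\in\sP$. The $\tau$-coordinate rules out subsets containing $y_J$. The coordinates in $\ZZ_2^q$ then force the subset to be empty in the first case and to have two elements in the second. By the BCH property, these two elements are $c_a$ and $c_b$. Therefore
\[
\Phi(J)=|U|\,(1-\beta)^{-|J|-1}\big(|\sP|+1+\beta^2p(J)\big).
\]

If the graph is 3-colorable, then $\Phi$ at a set with $p(J)=\binom q2$ exceeds $\Phi$ at every set with smaller $p(J)$ by at least $\beta^2$. By \eqref{tie} and Lemma~\ref{pure}, the $z$-part of every solution of QMEPD then describes a proper coloring, which can be checked. Since $m=14q+2$, an algorithm with running time $2^{o(m^2)}\poly$ would decide 3-colorability in time $2^{o(q^2)}$.
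\end{proof}

Thus the reduction of Kuo and Lu, which keeps the number of checks, has no converse of the same kind. Under ETH, no polynomial-time reduction from QMEPD to QMLD uses only instances with $o(m^2)$ checks. Condition \eqref{R} remains true when $\veps$ decreases, so this also holds in their regime $\la<2^{-m}$.

\subsection{Noise rate as part of the input}

For $m=O(\log n)$, parts (a) and (b) of Theorem~\ref{upper} give time $n^{O(\log n)}$ if $\veps$ is fixed or if there are no $Z$-rows. We now show that one $Z$-row and a noise rate near $3/4$ suffice for NP-hardness. The source problem is the following one, which is NP-hard by \cite{BMT78}.

\problem{Minimum Weight Solution (MWS)}
{A consistent system of linear equations over $\ZZ_2$ in unknowns $y_1,\dots,y_p$.}
{Output}{A solution of least Hamming weight.}

Given vectors $c_1,\dots,c_N$, call a three-element set $\{i,j,k\}$ a \textit{triple} if $c_i+c_j+c_k=0$. For $\kappa\in[1,2]$, give a triple the price $1$ if it meets $\{1,2,3\}$ and the price $\kappa$ otherwise. For $x\in\ZZ_2^N$, let $\cost(x)$ be the total price of the triples on which $x$ has odd sum. Call $x$ \textit{admissible} if $x_1+x_2+x_3=1$.

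\begin{lemma}\label{triples}
From an instance of MWS one can construct in polynomial time distinct nonzero vectors $c_1,\dots,c_N$ spanning $\ZZ_2^r$, with $2^r\le N^3$ and $c_1+c_2+c_3=0$, and a linear map $y:\ZZ_2^N\to\ZZ_2^p$, such that the following holds for every $\kappa\in[1,2]$. If $x$ is admissible and $y(x)$ is not a minimum weight solution, then $\cost(x)$ exceeds the least cost of an admissible vector by at least $1$.
\end{lemma}
\begin{proof}
Introduce $y_0=1$ and write each equation as $\sum_{i\in I}y_i=0$ with $I\subseteq\{0,\dots,p\}$. The case $I=\{0\}$ cannot occur in a consistent system. By repeatedly dropping empty equations and eliminating unknowns that occur in an equation $y_i=0$, we may assume that $|I|\ge2$ always. Repeat each equation $2p+1$ times.

Take linearly independent vectors $a_i,b_i$ for $0\le i\le p$, and put $d_i=a_i+b_i$. Call all of these \textit{base vectors}. For each copy of an equation, take a new independent vector $o$. Starting from $o$, add successively the $a_i$, then the $b_i$, and then the $d_i$, where $i$ runs through $I$ in the same order each time. This walk returns to $o$ after $3|I|$ steps, and we call it a \textit{polygon}. The list $c_1,\dots,c_N$ consists of the base vectors, beginning with $a_0,b_0,d_0$, and the vertices of all polygons.

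For $2\le l\le3|I|-2$, a sum of $l$ cyclically consecutive steps has a nonzero component in at least two of the planes $\langle a_i,b_i\rangle$. Indeed, for $l\le|I|$ there are $l$ planes that receive one step. For $|I|\le l\le2|I|$, each of the $|I|$ planes receives one step or two. For larger $l$, pass to the complementary arc. It follows that the vertices are distinct, and that two vertices of a polygon sum to a base vector only if they are adjacent. A triple contains an even number of vertices of each polygon, because of the vector $o$. So the triples are exactly the sets $\{a_i,b_i,d_i\}$ and the \textit{sides}, each of which consists of two adjacent vertices and the step between them.

Let $y_i(x)$ be the sum of $x$ over $\{a_i,b_i,d_i\}$, and let $y(x)=(y_1(x),\dots,y_p(x))$. If $x$ is admissible, then $y_0(x)=1$ and these triples cost $1+\kappa|y(x)|$. The sums of $x$ over the sides of a polygon add up to $\sum_{i\in I}y_i(x)$. If $y(x)$ violates an equation, then $2p+1$ polygons have an odd side, so $\cost(x)\ge2p+2$. Conversely, any solution $y$ can be realized on the base vectors and extended around each polygon with all sides even. The least cost is therefore $1+\kappa w^*\le2p+1$, where $w^*$ is the minimum weight of a solution. The claimed gap follows.

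It remains to lower the dimension. At most $N^3$ vectors, including $0$, are sums of at most three of the $c_j$. As long as the span of the $c_j$ has more than $N^3$ elements, list $N^3+1$ of them, find one that is not such a sum, and pass to the quotient by it. This does not change which sums of at most three $c_j$ vanish. So the vectors stay distinct and nonzero, and the triples stay the same.
\end{proof}

From these vectors and an integer $L\ge1$ we build a check matrix $H_L$ of CSS type. Its $NL$ qubits form $N$ consecutive chains of length $L$. It has the following rows:
\begin{itemize}
\item $r$ $X$-rows, whose column is $c_j$ at the first qubit of chain $j$ and zero at its other qubits;
\item an $X$-row of weight two for each pair of neighbors in a chain;
\item one $Z$-row, whose support $g$ is the union of the first three chains.
\end{itemize}
The rows commute because $c_1+c_2+c_3=0$. They are independent because the $c_j$ span $\ZZ_2^r$, as one sees by taking the parity of each chain. The width is at most $r+3$. Let $s$ be the syndrome of an $X$ error on the first qubit. It is $1$ on the $Z$-row and $0$ elsewhere.

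\begin{lemma}\label{gap}
Suppose that $\delta=\beta^L\le N^{-4}$. Let $v=(\xi|z)$ have syndrome $s$, and let $x_j$ be the parity of $\xi$ on chain $j$. If $y(x)$ is not a minimum weight solution, then $A(v)\le A^*/(1+\delta^3/2)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{pure} we may assume $z=0$. The syndrome condition then says exactly that $x$ is admissible. Apply \eqref{poisson} to $D=\Row(H_X)$ and $f(u)=\la^{|u|}+\la^{|u\vee g|}$. Since $2\la/(1+\la)=1-\beta$, the transform $\hat f(b)$ equals $(1+\la)^{NL}\beta^{|b|}$ if $b$ meets $g$, and $\kappa$ times this otherwise, where $\kappa=1+(1-\beta)^{3L}\in[1,2]$.

The words of $D^\perp$ are the unions of chains whose vectors $c_j$ sum to zero. None of them consists of one or two chains. Hence $A(\xi|0)$ is a positive constant times
\[
B(x)=\kappa+\delta^3\big(\Pi-2\cost(x)\big)+E(x),
\]
where $\Pi\le2\binom N3$ is the total price of all triples and
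\[
|E(x)|\le2\sum_{j\ge4}\frac{(N\delta)^j}{j!}\le\frac{(N\delta)^4}8\le\frac{\delta^3}8 .
\]
In particular $B(x)\le3$. If $x^*$ is admissible and of least cost, Lemma~\ref{triples} gives
\[
B(x^*)-B(x)\ge2\delta^3-\delta^3/4\ge(\delta^3/2)B(x).\qedhere
\]
\end{proof}

\begin{theorem}\label{logchecks}
With $\veps$ as part of the input, QMEPD is NP-hard even if $m\le3\log_2n+1$, $\veps=3/4-\Theta(n^{-4})$, and $s$ is the syndrome of a single-qubit error. Under ETH, it cannot be solved in time $2^{2^{o(m)}}\poly$.
\end{theorem}
\begin{proof}
Take $L=1$, so that $n=N$ and $m=r+1$. Take $\beta=N^{-4}$, that is, $\veps=3(1-\beta)/(4-2\beta)$. By Lemma~\ref{gap}, every solution of QMEPD yields a solution of MWS. On these instances, a running time of $2^{2^{o(m)}}\poly$ is $2^{n^{o(1)}}$. Since 3-SAT reduces to MWS in polynomial time, this would contradict ETH.
\end{proof}

On the instances of Theorem~\ref{logchecks}, the whole stabilizer group and a table of most likely errors for all syndromes can be written down in polynomial time.

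\section{Decoding on a Small Trellis}\label{Trellis}

In this section $\veps$ is fixed, and we bound the width instead of the number of checks. We show that logarithmic width rules out even very weak approximation, and that constant width rules out exact decoding, unless P${}={}$NP.

\subsection{Trellises of polynomial size}

Every $v$ of syndrome $s$ satisfies $A(v)\ge2^m\la^n\ge\la^nA^*$, so a factor $2^{O(n)}$ is achieved by Gaussian elimination. The power of $n$ in this exponent cannot be lowered.

\begin{theorem}\label{inapprox}
Fix any $\veps\in(0,3/4)$ and $\nu>0$. It is NP-hard to approximate QMEPD within a factor $2^{n^{1-\nu}}$, even for check matrices of CSS type and width at most $\nu\log_2n$.
\end{theorem}
\begin{proof}
Let $c$ be an integer with $\beta^c\le1/16$, and use $H_L$ with $L=c\lceil\log_2N\rceil$. Then $N^{-O(1)}\le\delta\le N^{-4}$. Place $K$ copies of $(H_L,s)$ side by side, so that $n=KNL$. The width is still at most $r+3\le3\log_2N+3$. If $K$ is a sufficiently large fixed power of $N$, then the width is at most $\nu\log_2n$ and $K\delta^3/2>n^{1-\nu}$.

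The function $A$ is multiplicative over the copies. If no copy of an output $v$ yields a minimum weight solution, Lemma~\ref{gap} gives
\[
A^*/A(v)\ge(1+\delta^3/2)^K\ge2^{K\delta^3/2}>2^{n^{1-\nu}}.
\]
So from an approximate solution we can solve MWS by computing the $K$ vectors $y(x)$ and returning the lightest one that satisfies the system.
\end{proof}

\subsection{A convolutional code}

A \textit{convolutional code} is given by a frame size and a finite list of generators, each supported on finitely many frames, whose translates by whole frames all commute. Its terminated version on $T$ frames has as its checks all the translates that fit in these frames. The width is bounded independently of $T$.

We describe our code by binary variables called \textit{spins}, in the manner of the statistical-mechanical models of decoding \cite{DKLP02}. Each qubit is labeled by a linear form in the spins. Each spin gives an $X$-row, supported on the qubits whose labels contain that spin. The qubits are partitioned into \textit{blocks}, and each block gives a $Z$-row supported on the whole block. The rows commute if the labels in every block sum to zero.

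Let $\mathbb E=\{000,011,101,110\}$. A variable in $\mathbb E$ counts as two spins, namely its first two coordinates. The spins are
\[
\sigma_t\in\ZZ_2\quad(1\le t\le T),\qquad
\phi^1_t,\phi^2_t\in\mathbb E\ \text{ and }\ \omega_{t,1},\omega_{t,2},\omega_{t,3}\in\ZZ_2\quad(1\le t<T).
\]
We read $\phi^k_t$ and $\omega_{t,l}$ as zero for $t\in\{0,T\}$, and we put
$\eta^k_t=\phi^k_{t-1}+\phi^k_t=(\eta^k_{t,1},\eta^k_{t,2},\eta^k_{t,3})$.
We call $k$ a \textit{lane} and $l$ a \textit{wire}. Frame $t$ consists of the following blocks:
\[
\begin{array}{l|l|l}
\text{block}&\text{labels of its qubits}&\text{indices}\\ \hline
\text{triangle}&\eta^k_{t,1},\ \eta^k_{t,2},\ \eta^k_{t,3}&k=1,2\\
\text{bias pair}&\eta^k_{t,i}\text{ twice}&k=1,2;\ i=1,2\\
\text{switch}&\sigma_t+\eta^1_{t,3}\text{ twice},\ \ \sigma_t+\eta^2_{t,3}\text{ twice}&\\
\text{entry pair}&\sigma_t+\omega_{t,l}\text{ twice}&l=1,2,3\\
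\text{link pair}&\omega_{t-1,l}+\omega_{t,l}\text{ twice}&l=1,2,3\\
\text{ground pair}&\omega_{t,l}\text{ twice}&l=1,2,3
\end{array}
\]
The labels in each block sum to zero. The values of the labels determine the spins, and the blocks are disjoint, so the rows are independent. We have thus defined a convolutional code $\cal Q$ with $36$ qubits per frame and $24$ generators, each supported on at most two consecutive frames. It does not depend on $\veps$.

For this code, $A(x|0)$ is the sum over all values of the spins of
\[
\prod_{\text{blocks }B}\big(\la^{|x_B+h_B|}+\la^{|B|}\big),
\]
where $h_B$ lists the values of the labels in $B$. The syndrome bit $s_B$ fixes the parity of $x_B$, and the decoder is otherwise free to choose $x_B$. Define the constants
\[
\ga=\frac{1-\la^2}{1+3\la^2},\quad
\ga'=\frac{1-\la^2}{1+\la^2+2\la^3},\quad
\rho=\frac{1-\la^2}{1+3\la^2+4\la^3},\quad
\rho'=\frac{1-\la^2}{3+5\la^2},
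\]
all of which lie in $(0,1)$.

\begin{lemma}\label{factors}
Up to a positive constant that depends only on $\la$, the size of $B$ and $s_B$, the factor of a block $B$ is as follows.
\begin{itemize}
\item[(a)] A pair with label $f$ has factor $1$ if $s_B=1$, and factor $1\pm\ga(-1)^f$ if $s_B=0$. In the second case we say that the pair is \textit{on}, and choosing $x_B$ amounts to choosing the sign.
\item[(b)] A switch with $s_B=1$ has factor $1\pm\ga'(-1)^{\sigma_t+\eta^k_{t,3}}$. Choosing $x_B$ amounts to choosing the sign and the lane $k$, which is the half of the switch on which $x_B$ has even parity.
\item[(c)] A triangle with labels $\eta$ has factor $1+\rho(\chi_1+\chi_2+\chi_3)$ if $s_B=0$, and factor $1-\rho'(\chi_1+\chi_2+\chi_3)$ if $s_B=1$. Here $\chi_i=(-1)^{\eta_i+a_i}$, and choosing $x_B$ amounts to choosing the \textit{shift} $a\in\mathbb E$.
\end{itemize}
\end{lemma}
\begin{proof}
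(a) For $s_B=1$ the value is always $\la+\la^2$. For $x_B=(a,a)$ it is $1+\la^2$ if $f=a$, and $2\la^2$ otherwise.
(b) The half of odd parity always has weight one. So the value is $\la+\la^4$ or $\la^3+\la^4$, according to whether the label of the other half agrees with $x_B$.
(c) For $x_B=a$ the value is $1+\la^3$ if $\eta=a$, and $\la^2+\la^3$ otherwise. For $x_B=a+111$ the two values are $2\la^3$ and $\la+\la^3$. Finally, $\chi_1+\chi_2+\chi_3$ is $3$ if $\eta=a$ and $-1$ otherwise.
\end{proof}

Note that the product of any two of $\chi_1,\chi_2,\chi_3$ is the third. We will use the syndrome to write numbers on the wires. The switches force the decoder to distribute these numbers between the two lanes, and the triangles reward an equal distribution. The source problem is a standard variant of set splitting.

\problem{Even Splitting (ES)}
{Nonempty sets $S_1,\dots,S_M\subseteq\{1,\dots,N\}$ such that every element lies in one, two or three of them.}
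{Question}{Is there a $\zeta\in\{\pm1\}^N$ with $\sum_{i\in S_j}\zeta_i=0$ for all $j$?}

\begin{lemma}\label{ES}
ES is NP-hard.
\end{lemma}
\begin{proof}
One-in-three 3-SAT, with three distinct unnegated variables in each clause, is NP-complete \cite{GJ79}. Add one common new element to all clauses. A resulting four-element set is evenly split if and only if exactly one of its three variables has the sign of the new element. Now replace each element by one copy for each set that contains it. Force consecutive copies $i,i'$ to have equal signs by adding a new element $i''$ and the sets $\{i,i''\}$ and $\{i',i''\}$. Every element then lies in one, two or three sets.
\end{proof}

\begin{theorem}\label{conv}
For every fixed $\veps\in(0,3/4)$, exact QMEPD is NP-hard on the terminated versions of the code $\cal Q$, with the syndrome as the only input.
\end{theorem}
\begin{proof}
We reduce from ES. All implied constants depend only on $\veps$. We may assume that $N$ exceeds any given constant, since smaller instances can be solved directly.

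\textit{The syndrome.}
Fix an integer $c$ with $\ga^c\le1/2$ and $\rho^c\le\ga$. Put
\[
g=c\lceil\log_2(4N)\rceil,\qquad L_j=g(3M+j),\qquad T_0=9cgM+NL_M,\qquad T=T_0+N+2.
\]
These integers are polynomially bounded. Write $b=\ga^g$ and $u=b^{3M}$. Then
\begin{equation}\label{scales}
b\le\frac1{4N},\qquad \ga^{L_j}=ub^j,\qquad \rho^{T_0}\le u^3 .
\end{equation}
Assign the frame $t_i=3+(i-1)L_M$ to the element $i$. The $T_0$ frames other than $1,2,t_1,\dots,t_N$ are called \textit{idle}.

The syndrome is $0$ on all $X$-rows and $1$ on all switches. It is $1$ on the two triangles of frame $1$ and $0$ on all other triangles. The four bias pairs of frame $2$ are on. For each element $i$, assign distinct wires to the sets $S_j$ that contain it. On the wire assigned to $S_j$, turn on the entry pair of frame $t_i$, the link pairs of frames $t_i+1,\dots,t_i+L_j-2$, and the ground pair of frame $t_i+L_j-2$. We call these $L_j$ pairs a \textit{path}. No other pair is on. Different paths involve disjoint sets of spins $\omega$, and all paths end before frame $T$.

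By Lemma~\ref{pure}, if $(x|z)$ is optimal then so is $(x|0)$. Let $k_i$ be the lane that $x$ selects at the switch of frame $t_i$, and let $\zeta_i=(-1)^{k_i}$. We will show that if an even splitting exists, then $\zeta$ is one for every optimal $x$. Since this can be checked, the theorem will follow.

\textit{Summing over the wires and switches.}
Averaging the factors of a path over its spins $\omega$ leaves $1\pm\ga^{L_j}(-1)^{\sigma_{t_i}}$, because only the empty product and the full product survive. In a frame other than the $t_i$, the spin $\sigma_t$ occurs only in the factor of the switch, which averages to $1$. The spins $\phi$ correspond bijectively to the sequences $\eta_t=(\eta^1_t,\eta^2_t)\in\mathbb E^2$ with $\sum_t\eta_t=0$. So, up to a positive constant independent of $x$, the quantity $A(x|0)$ equals
\begin{equation}\label{convolution}
\sum_{\eta_1+\dots+\eta_T=0}\ \prod_{t=1}^T\mu_t(\eta_t)
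\end{equation}
for certain positive functions $\mu_t$. To state them, let $\chi^k_1,\chi^k_2,\chi^k_3$ be the shifted characters of the triangle of lane $k$ in the frame concerned, and put $\Theta^k=1+\rho(\chi^k_1+\chi^k_2+\chi^k_3)$. Then
\begin{align*}
\mu_1&=\textstyle\prod_k\big(1-\rho'(\chi^k_1+\chi^k_2+\chi^k_3)\big),&
\mu_2&=\textstyle\prod_k\Theta^k(1\pm\ga\chi^k_1)(1\pm\ga\chi^k_2),\\
\mu_{t_i}&=\Theta^1\Theta^2\big(P_i+\ga'P'_i\chi^{k_i}_3\big),&
\mu_t&=\Theta^1\Theta^2\quad(t\text{ idle}).
\end{align*}
Here $P_i$ and $P'_i$ are the sums of the terms of even and of odd degree in the signs $e_{ij}=\pm1$ in
\[
\prod_{j:\,i\in S_j}\big(1+e_{ij}\ga^{L_j}\big).
\]
We have absorbed the sign of the switch and the shift in $\chi_3^{k_i}$ into the $e_{ij}$, which is possible because negating all of them negates only $P'_i$. As $x$ varies, the shifts, the lanes $k_i$, the four signs in $\mu_2$ and the signs $e_{ij}$ take all values independently. Call $x$ \textit{aligned} if those four signs and all the $e_{ij}$ are positive.

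\textit{Every optimal $x$ is aligned.}
Expand $\mu_t=\sum_\chi\mu_t[\chi]\,\chi$ in the $16$ characters of $\mathbb E^2$, and let $\bar\mu_t>0$ be the constant term. Then \eqref{convolution} equals
\begin{equation}\label{fourier}
16^{T-1}\Big(\prod_t\bar\mu_t\Big)Z,\qquad
Z=1+\sum_{\chi\ne1}\prod_t\frac{\mu_t[\chi]}{\bar\mu_t}.
\end{equation}
Each ratio has absolute value at most $1$ by positivity, and at most $\rho$ in an idle frame. So $|Z-1|\le15\rho^{T_0}\le15b^{9M}$.

The constant term is $1$ in frame $1$ and in the idle frames. In frame $2$ it is a product of two factors of the form $1+\rho\ga(e+e')+\rho\ga^2ee'$, where $e,e'$ are the signs of a lane. In frame $t_i$ it is $P_i+\rho\ga'P'_i$, whichever lane is selected. Each of these sums is at most $8$, and all its terms are positive when $x$ is aligned. Any negative sign negates a term of size at least $\rho\ga'\ga^{L_M}=\rho\ga'b^{4M}$. Therefore $\prod_t\bar\mu_t$ has one common value for all aligned $x$, and is at most $1-\Omega(b^{4M})$ times this value for any other $x$. For large $N$ this loss outweighs the variation of $Z$. Hence every optimal $x$ is aligned and maximizes $Z$ among the aligned vectors.

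\textit{The value of an aligned $x$.}
Now each $\mu_t$ is a product of a function of lane $1$ and a function of lane $2$. So $Z=Z_1Z_2$, where $Z_k>0$ is defined as in \eqref{fourier} for lane $k$ alone. Put $\kappa_i=\ga'P'_i/P_i$. In lane $k$, the coefficients of $(\chi^k_1,\chi^k_2,\chi^k_3)$, divided by the constant term, are
\[
\begin{array}{ll}
-\rho'\,(1,1,1)&\text{in frame }1,\\
\rho''(1,1,\theta)&\text{in frame }2,\\
\rho\,(p_i,p_i,q_i)&\text{in frame $t_i$, if }k_i=k,\\
\rho\,(1,1,1)&\text{in all other cases}.
\end{array}
\]
Here $\rho''\in(0,1)$ is a constant, and multiplying out gives
\[
\theta=\frac{\rho+2\rho\ga+\ga^2}{\rho+\ga+\rho\ga+\rho\ga^2},\qquad
p_i=\frac{1+\kappa_i}{1+\rho\kappa_i},\qquad
q_i=\frac{1+\kappa_i/\rho}{1+\rho\kappa_i}.
\]
The denominator of $\theta$ exceeds the numerator by $\ga(1-\ga)(1-\rho)$. The numerator exceeds $\rho$ times the denominator by $\rho(1-\rho)(1+\ga)+\ga^2(1-\rho^2)$. Thus
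\begin{equation}\label{theta}
\rho<\theta<1 .
\end{equation}
Let $w_i=\ga'u\sum_{j:\,i\in S_j}b^j$. By \eqref{scales} and the definition of $\kappa_i$,
\begin{equation}\label{small}
\sum_iw_i\le u,\qquad \kappa_i=w_i+O(w_i^2).
\end{equation}

Let $p^{(k)}$ and $q^{(k)}$ be the products of the $p_i$ and of the $q_i$ over the elements with $k_i=k$. Both are $1+O(u)$. With $D=\rho'\rho''\rho^{T-2}\le u^3$, we obtain
\[
Z_k=1-D\big((-1)^{a_1}p^{(k)}+(-1)^{a_2}p^{(k)}+(-1)^{a_3}\theta q^{(k)}\big),
\]
where $a\in\mathbb E$ is the sum of all shifts in lane $k$. The decoder can choose $a$ freely in each lane. By \eqref{theta} we have $\theta q^{(k)}<p^{(k)}$ for large $N$, so the best choice is $a=110$. It gives $Z_k=1+D(2p^{(k)}-\theta q^{(k)})$. Hence the vector $\zeta$ of an optimal $x$ maximizes
\begin{equation}\label{G}
G(\zeta)=\frac{Z_1Z_2-1}{D}=2\big(p^{(1)}+p^{(2)}\big)-\theta\big(q^{(1)}+q^{(2)}\big)+O(u^3).
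\end{equation}

\textit{The maximum detects an even splitting.}
Let $\Delta=\sum_i\zeta_iw_i$, so that $|\Delta|\le u$. The numbers $\bar p=(\prod_ip_i)^{1/2}$ and $\bar q=(\prod_iq_i)^{1/2}$ are $1+O(u)$ and do not depend on $\zeta$. By \eqref{small} we have $\ln p_i=(1-\rho)w_i+O(w_i^2)$ and $\ln q_i=(\rho^{-1}-\rho)w_i+O(w_i^2)$. It follows that
\begin{align*}
p^{(1)}+p^{(2)}&=2\bar p\cosh\Big(\tfrac12\sum_i\zeta_i\ln p_i\Big)=2\bar p+\tfrac14(1-\rho)^2\Delta^2+O(u^3),\\
q^{(1)}+q^{(2)}&=2\bar q\cosh\Big(\tfrac12\sum_i\zeta_i\ln q_i\Big)=2\bar q+\tfrac14(\rho^{-1}-\rho)^2\Delta^2+O(u^3).
\end{align*}
Substituting in \eqref{G} gives
\[
G(\zeta)=4\bar p-2\theta\bar q-c_0\Delta^2+O(u^3),\qquad
c_0=\frac{(1-\rho)^2}4\Big(\frac{\theta(1+\rho)^2}{\rho^2}-2\Big).
\]
The constant $c_0$ is positive, because $\theta>\rho$ and $(1+\rho)^2\ge4\rho$.

Finally,
\[
\Delta=\ga'u\sum_{j=1}^Mb^j\sum_{i\in S_j}\zeta_i .
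\]
This is zero if $\zeta$ is an even splitting. Otherwise, let $j$ be the first index with a nonzero inner sum. Then
\[
|\Delta|\ge\ga'ub^j\Big(1-\frac{Nb}{1-b}\Big)\ge\frac{\ga'ub^M}2,
\]
so $c_0\Delta^2=\Omega(b^{8M})$. The error term is $O(u^3)=O(b^{9M})$, which is smaller by a factor $O(1/N)$. So for large $N$, every even splitting has a larger value of $G$ than every $\zeta$ that is not one. This completes the reduction.
\end{proof}

The code $\cal Q$ has a small minimum distance. Because Theorem~\ref{conv} holds at every noise rate, this is easily remedied.

\begin{corollary}\label{distance}
For every integer $d$ there is a convolutional code whose terminated versions have minimum distance at least $d$, and on which exact QMEPD is NP-hard at every fixed $\veps\in(0,3/4)$.
\end{corollary}
\begin{proof}
Encode each qubit of $\cal Q$ in the $[[5,1,3]]$ code. The result is again convolutional, and the distance is at least tripled. The stabilizer of the inner code has weight enumerator $1+15\la^4$, and each of its three nontrivial logical cosets has enumerator $10\la^3+6\la^5$ \cite{SL97}. Give all inner checks the syndrome $0$. The cosets of the new code then correspond to those of $\cal Q$. Up to a common factor, their values of $A$ are those of $\cal Q$ at the parameter
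\[
\la'=\frac{10\la^3+6\la^5}{1+15\la^4}.
\]
The denominator exceeds the numerator by $(1-\la)^3(1+3\la+6\la^2)$, so $0<\la'<1$ and Theorem~\ref{conv} applies. Repeat the encoding $\lceil\log_3d\rceil$ times.
\end{proof}

We can now return to the algorithm of Pelchat and Poulin \cite{PP13}. It merges trellis edges that have the same end states and the same logical label, and then finds a best path. It therefore adds the probabilities of equivalent errors that pass through the same sequence of memory states. Equivalent errors can also pass through different sequences, and Theorem~\ref{conv} shows that no polynomial-time algorithm accounts for these exactly on all convolutional codes unless P${}={}$NP. This does not affect their numerical finding that merging edges improves on ordinary Viterbi decoding.

\section{Conclusion}\label{Concl}

The hardness of optimal decoding proved by Kuo and Lu extends to codes on which both QMLD and the evaluation of coset probabilities are easy. Under ETH, and up to polynomial factors, the cost of QMEPD with $m$ checks is $2^{\Theta(m^2)}$ at a fixed rational noise rate and $2^{2^{\Theta(m)}}$ when the rate is part of the input, whereas QMLD costs $2^{O(m)}$. At every fixed $0<\veps<3/4$, QMEPD is NP-hard to approximate within $2^{n^{1-\nu}}$ on trellises of polynomial size, and NP-hard to solve exactly on a single convolutional code.

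All of these are statements about worst-case syndromes. On a small trellis one can sample an error conditioned on the syndrome, so an optimal coset of conditional probability $p$ is found after about $1/p$ samples. The difficulty therefore lies in syndromes for which no coset has even inverse-polynomial conditional probability. Also, Theorems~\ref{quadratic} and~\ref{conv} use very small differences between coset probabilities, and we claim no hardness of approximation in those two settings.

\begin{thebibliography}{99}

\bibitem{BMT78} E.~R. Berlekamp, R.~J. McEliece, and H.~C.~A. van Tilborg, ``On the inherent intractability of certain coding problems,'' IEEE Trans. Inf. Theory \textbf{24}, 384 (1978).

\bibitem{Wolf78} J.~K. Wolf, ``Efficient maximum likelihood decoding of linear block codes using a trellis,'' IEEE Trans. Inf. Theory \textbf{24}, 76 (1978).

\bibitem{HG11} M.-H. Hsieh and F.~Le Gall, ``NP-hardness of decoding quantum error-correction codes,'' Phys. Rev. A \textbf{83}, 052331 (2011); arXiv:1009.1319.

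\bibitem{Fujita12} H.~Fujita, ``Quantum McEliece public-key cryptosystem,'' Quantum Inf. Comput. \textbf{12}, 181 (2012).

\bibitem{KL13} K.-Y. Kuo and C.-C. Lu, ``On the hardnesses of several quantum decoding problems,'' arXiv:1306.5173 (2013).

\bibitem{IP15} P.~Iyer and D.~Poulin, ``Hardness of decoding quantum stabilizer codes,'' IEEE Trans. Inf. Theory \textbf{61}, 5209 (2015); arXiv:1310.3235.

\bibitem{FM24} A.~Fischer and A.~Miyake, ``Hardness results for decoding the surface code with Pauli noise,'' arXiv:2309.10331 (2023).

\bibitem{OT06} H.~Ollivier and J.-P. Tillich, ``Trellises for stabilizer codes: definition and uses,'' Phys. Rev. A \textbf{74}, 032304 (2006).

\bibitem{PP13} E.~Pelchat and D.~Poulin, ``Degenerate Viterbi decoding,'' IEEE Trans. Inf. Theory \textbf{59}, 3915 (2013); arXiv:1204.2439.

\bibitem{SSDB24} E.~Stylianou, V.~Sidorenko, C.~Deppe, and H.~Boche, ``Minimal trellises for non-degenerate and degenerate decoding of quantum stabilizer codes,'' arXiv:2410.07897 (2024).

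\bibitem{PD04} J.~D. Park and A.~Darwiche, ``Complexity results and approximation strategies for MAP explanations,'' J. Artif. Intell. Res. \textbf{21}, 101 (2004); arXiv:1107.0024.

\bibitem{deC10} C.~P. de Campos, ``New results for the MAP problem in Bayesian networks,'' arXiv:1007.3884 (2010).

\bibitem{CRSS98} A.~R. Calderbank, E.~M. Rains, P.~W. Shor, and N.~J.~A. Sloane, ``Quantum error correction via codes over GF(4),'' IEEE Trans. Inf. Theory \textbf{44}, 1369 (1998).

\bibitem{MS77} F.~J. MacWilliams and N.~J.~A. Sloane, \textit{The Theory of Error-Correcting Codes} (North-Holland, 1977).

\bibitem{IPZ01} R.~Impagliazzo, R.~Paturi, and F.~Zane, ``Which problems have strongly exponential complexity?'' J. Comput. Syst. Sci. \textbf{63}, 512 (2001).

\bibitem{Cygan15} M.~Cygan \textit{et al.}, \textit{Parameterized Algorithms} (Springer, 2015), Chap.~14.

\bibitem{DKLP02} E.~Dennis, A.~Kitaev, A.~Landahl, and J.~Preskill, ``Topological quantum memory,'' J. Math. Phys. \textbf{43}, 4452 (2002).

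\bibitem{GJ79} M.~R. Garey and D.~S. Johnson, \textit{Computers and Intractability} (Freeman, 1979), Problem LO4. The result is due to T.~J. Schaefer (1978).

\bibitem{SL97} P.~Shor and R.~Laflamme, ``Quantum analog of the MacWilliams identities for classical coding theory,'' Phys. Rev. Lett. \textbf{78}, 1600 (1997).

\end{thebibliography}

\end{document}
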